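# The Central Limit Theorem for Sections of Non-Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $0<p<1$ and consider the bodies $\{x;\ (|x_1|^p,\dots,|x_N|^p)\in L\}$, where $L$ is an unconditional convex body. They satisfy a central limit theorem, by work of Klartag and Grupel. We prove that the theorem extends to all their $n$-dimensional central sections of codimension $k$, taken in isotropic position, if and only if $k=o(n^{p/2})$. At every fixed positive fraction of the critical codimension, we construct a section almost all of whose marginals stay away from every Gaussian law.

## 1. Introduction

Let $X$ be an isotropic random vector in $\mathbb R^n$, that is, one with mean zero and identity covariance. Let $G$ be a standard Gaussian variable, $d$ the Kolmogorov distance, and $\sigma_{n-1}$ the uniform probability measure on $S^{n-1}$. The central limit problem asks whether $d(\theta\cdot X,G)$ is small for most $\theta\in S^{n-1}$. Klartag [K1] showed that it is when $X$ is uniform in a convex body.

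Grupel [G] tested this phenomenon on two non-convex classes. Building on [K2], he proved a Berry–Esseen bound for unconditional densities $e^{-u}$ such that $u(x_1^{1/p},\dots,x_n^{1/p})$ is convex on the positive orthant. Without unconditionality, he found a $\frac12$-convex body in $\mathbb R^N$ whose marginals are non-Gaussian throughout a subspace of dimension about $N^{2/5}$, up to logarithms. He then asked for a class that contains the $\ell_p$ balls and needs less than unconditionality.

A natural way to weaken unconditionality is to impose linear constraints. Here we find how many constraints can be imposed.

Fix $0<p<1$. Let $\mathcal U_p^N$ be the class of bodies
$$K=\{x\in\mathbb R^N;\ (|x_1|^p,\dots,|x_N|^p)\in L\},$$
where $L$ is a compact unconditional convex body. The class contains the $\ell_p$ ball $B_p^N$, is closed under products and invertible diagonal maps, and is covered by Grupel's Berry–Esseen theorem. Its members are *solid*: decreasing the moduli of the coordinates keeps a point in $K$. They are also *$p$-convex*: $K=-K$ and $\lambda^{1/p}K+(1-\lambda)^{1/p}K\subseteq K$ for $0<\lambda<1$.

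Let $\mathcal S_p(n,k)$ be the set of isotropic random vectors in $\mathbb R^n$ that are uniform in a body linearly isomorphic to $K\cap E$, where $K\in\mathcal U_p^{n+k}$ and $E$ is an $n$-dimensional linear subspace. Multiplying $K$ by an interval shows that $\mathcal S_p(n,k)$ increases with $k$.

**Theorem 1.1.** *For all $n,k\ge1$ and $X\in\mathcal S_p(n,k)$,*
$$\mathbb E\left|\frac{|X|^2}{n}-1\right|\le C_p\left(\frac{k^{2/p}}{n}+n^{-1/4}\right).$$

Our main example shows that the first term has the right order at the critical codimension.

**Theorem 1.2.** *Let $0<\beta\le1$ and $k=\lfloor\beta n^{p/2}\rfloor$. There is $\delta=\delta(p,\beta)>0$ such that, for $n\ge n_0(p,\beta)$, some $X\in\mathcal S_p(n,k)$ satisfies*
$$\mathbb E\left|\frac{|X|^2}{n}-1\right|\ge c_p\beta^{2/p}\qquad\text{and}\qquad \inf_{a,b\in\mathbb R}d(\theta\cdot X,\,a+bG)\ge\delta .$$
*The second inequality holds for all $\theta\in S^{n-1}$ outside a set of measure at most $e^{-\delta n}$. It also holds for all unit vectors in some subspace of dimension at least $\delta n$.*

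The bad directions exhibited in [G] form a null set. Theorem 1.2 gives, for every $p<1$, a $p$-convex body for which they have almost full measure and fill a subspace of proportional dimension.

A theorem of Bobkov [Bo], in the form quoted in [FGP], says that if $X$ is isotropic and $\mathbb P(||X|/\sqrt n-1|\ge\varepsilon)\le\varepsilon$, then
$$\sigma_{n-1}\{\theta;\ d(\theta\cdot X,G)\ge4\varepsilon+t\}\le4n^{3/8}e^{-cnt^4}\qquad(t>0).$$
Together with the two theorems and monotonicity in $k$, this gives the threshold.

**Corollary 1.3.** *For fixed $0<p<1$ and any sequence of integers $k_n\ge0$,*
$$\sup_{X\in\mathcal S_p(n,k_n)}\int_{S^{n-1}}d(\theta\cdot X,G)\,d\sigma_{n-1}(\theta)\longrightarrow0\quad\Longleftrightarrow\quad k_n=o(n^{p/2}).$$

There is no threshold when $p=1$, since sections of convex bodies are convex. For $p<1$, a central section can be smaller than a parallel one, and this drives our example. The proof of Theorem 1.1 rests on the fact that the loss is at most a constant factor per constraint.

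**Theorem 1.4.** *Suppose that the uniform measure on $K\in\mathcal U_p^N$ is isotropic. For every linear subspace $E$ of codimension $1\le k<N$,*
$$c_p^k\le\frac{|K\cap E|}{|K|}\le\sup_{x\in\mathbb R^N}\frac{|K\cap(E+x)|}{|K|}\le C_p^k .$$

**Remark 1.5.** For convex bodies, estimates like Theorem 1.4 go back to Hensley [H]; see Junge [J] for sections of unconditional convex bodies. Our upper bound uses Ball's combination of the Fourier transform and the Brascamp–Lieb inequality [Ba], which was applied to small ball probabilities in [RV]. The lower bound uses a determinantal version of the zero-bias transform of Goldstein and Reinert [GR]; see [GS] for the use of that transform with unconditional vectors. The example exploits the "one big jump" behaviour of stretched exponential tails [N]. A threshold for a different class, the $s$-concave measures, was found in [FGP].

From now on $\kappa=1/p$ and $\alpha=\kappa-1>0$. The letters $c,C,\dots$ stand for positive constants depending only on $p$, and unnumbered ones may vary from line to line. We write $|\cdot|$ for the Euclidean norm, for cardinality, and for volume in the appropriate dimension. The variables $\varepsilon_i$ are uniform signs and the $U_i$ are uniform in $[-1,1]$, independent of each other and of everything else.

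## 2. Volumes of Sections

In this section we prove Theorem 1.4. Let $\xi$ be isotropic and uniform in $K\in\mathcal U_p^N$, with law $\mu$. For a set $S$ of coordinates, let $f_S(t)=|\{x\in K;\ x_S=t\}|/|K|$ be the density of $\xi_S$. The vector $Y=(|\xi_i|^p)_{i\le N}$ has a log-concave density, proportional to $1_L(y)\prod y_i^\alpha$ on $\mathbb R_+^N$.

The first lemma is the analogue of an estimate of Bobkov and Nazarov [BN] for convex bodies.

**Lemma 2.1.** *There is a function $\rho(t)=Ce^{-c|t|^p}$ such that $f_S(t)\le\prod_{i\in S}\rho(t_i)$ for all $S$ and $t$.*

*Proof.* The function $s\log(y/s)$ is jointly concave. By Prékopa's theorem,
$$s\mapsto\log\int_{L\cap\mathbb R_+^N}\prod(y_i/s_i)^{s_i}\,dy$$
is concave on $(0,\infty)^N$; compare [BM] in one variable. We bound it by its tangent at $(\alpha,\dots,\alpha)$. Since $\mathbb E\log Y_i\le0$, for $s_i\ge0$ we get
$$\log\mathbb E\prod Y_i^{s_i}\le\sum\left[(\alpha+s_i)\log\Big(1+\frac{s_i}\alpha\Big)-s_i\right]\le\sum s_i\log\Big(1+\frac{s_i}\alpha\Big).$$

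The function $F(y)=f_S((y_i^\kappa)_{i\in S})$ is log-concave on the closed orthant, again by Prékopa's theorem. It is non-increasing in each variable, so
$$F(y)\prod_{i\in S}\frac{2y_i^{\kappa+s_i}}{1+ps_i}\le\mathbb E\prod_{i\in S}Y_i^{s_i}.$$
Choosing $s_i=\alpha(y_i/e-1)_+$ gives $F(y)\le\prod_{i\in S} Cy_i^{-\kappa}e^{-cy_i}$.

To remove the singularity, let $b=\mathbb EY_S$. Borell's lemma gives $1=\mathbb EY_i^{2\kappa}\le Cb_i^{2\kappa}$, so $b_i\ge c$. By Jensen's inequality and the maximality of Gaussian entropy,
$$\log F(b)\ge\mathbb E\log f_S(\xi_S)\ge-\tfrac{|S|}2\log(2\pi e).$$
The lemma now follows from $F(y)\le F\big(\frac{y+b}2\big)^2/F(b)$. ∎

Let $\mu_I$ be Lebesgue measure on $K\cap\{x_I=0\}$, divided by $|K|$. Expanding the product and applying Lemma 2.1 to each term shows that, for any Borel functions $\psi_i\ge0$,
$$\int\prod_{i\notin I}(1+\psi_i(x_i))\,d\mu_I\le C^{|I|}\exp\Big(\sum_{i\notin I}\int_{\mathbb R}\psi_i\rho\Big).\tag{1}$$

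Write $E=\ker V$, where $V$ is a $k\times N$ matrix with orthonormal rows. Denote its columns by $v_i$, and put $\gamma_i=|v_i|^2\le1$ and $V_J=(v_j)_{j\in J}$. Then
$$\sum v_iv_i^{\mathsf T}=\mathrm{Id},\qquad\sum\gamma_i=k,\qquad\sum_{|J|=k}(\det V_J)^2=1.$$
Fix a $k$-element set $J_0$ that maximizes $|\det V_J|$.

**Lemma 2.2.** *Let $h\ge0$ be an unconditional Borel function vanishing outside $K$. Assume that $h(x)\le e^kh(x')$ whenever $x$ and $x'$ agree outside $J_0$ and $|x_j|-2\le|x_j'|\le|x_j|$ for $j\in J_0$. Then, for every $z\in\mathbb R^k$,*
$$\frac1{|K|}\int_{\{Vx=z\}}h\le C^k\max_{I\subseteq J_0}\Big(\int h^2d\mu_I\Big)^{1/2}.$$

*Proof.* For $u=(u_i)_{i\notin J_0}$ put $\zeta=z-\sum_{i\notin J_0}\varepsilon_iu_iv_i$. Parametrizing the affine subspace by the coordinates outside $J_0$ and using unconditionality,
$$\int_{\{Vx=z\}}h=\frac1{|\det V_{J_0}|}\int\mathbb E\,h(V_{J_0}^{-1}\zeta,u)\,du.\tag{2}$$

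Let $\Sigma=\sum_{j\in J_0}v_jv_j^{\mathsf T}+\sum_{i\notin J_0}\gamma_iv_iv_i^{\mathsf T}$. By the Cauchy–Binet formula and the choice of $J_0$,
$$\det\Sigma=\sum_{|J|=k}(\det V_J)^2\prod_{i\in J\setminus J_0}\gamma_i\le(2e)^k(\det V_{J_0})^2.$$
The function $w\mapsto\exp\big(\frac k2-\frac12\Sigma^{-1}w\cdot w\big)$ is at least $1$ on $V_{J_0}[0,1]^k$. Fourier inversion therefore gives, for every $a\in\mathbb Z^k$,
$$\mathbb P\big(V_{J_0}^{-1}\zeta\in a+[0,1]^k\big)\le C^k|\det V_{J_0}|\int_{\mathbb R^k}e^{-\Sigma t\cdot t/2}\prod_{i\notin J_0}|\cos(u_i\,v_i\cdot t)|\,dt.\tag{3}$$

We omit the indices with $v_i=0$ from the products below. The geometric Brascamp–Lieb inequality [Ba] states that, for $g_i\ge0$,
$$\int_{\mathbb R^k}\prod g_i(v_i\cdot t)\,dt\le\prod\Big(\gamma_i^{-1/2}\int_{\mathbb R}g_i^{1/\gamma_i}\Big)^{\gamma_i}.$$
For the integral in (3), the bracket equals $\sqrt{2\pi}$ when $i\in J_0$. When $i\notin J_0$, it equals
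$$\gamma_i^{-1/2}\int|\cos(u_ir)|^{1/\gamma_i}e^{-r^2/2}dr\le Cq_i,\qquad q_i=\min\{\gamma_i^{-1/2},\,1+|u_i|^{-1}\}.$$
Indeed, the cosine factor has integral at most $\sqrt{2\pi\gamma_i}/|u_i|$ over each period, and the maxima of $e^{-r^2/2}$ over the periods sum to at most $C(1+|u_i|)$. Thus the probability in (3) is at most $C^k|\det V_{J_0}|Q(u)$, where $Q=\prod_{i\notin J_0}q_i^{\gamma_i}$.

Replace each side $[a_j,a_j+1]$ of a lattice cube by $\{0\}$ if it contains $0$, and otherwise by the adjacent unit interval closer to $0$. The supremum of $h(\cdot,u)$ on the cube is at most $e^k$ times its average on the resulting set. These suprema therefore sum to at most $e^k\int h(\cdot,u)\,d(\mathrm{Leb}+2\delta_0)^{\otimes k}$. By (2),
$$\frac1{|K|}\int_{\{Vx=z\}}h\le C^k\sum_{I\subseteq J_0}\int Qh\,d\mu_I.$$
Finally, $0\le2\gamma_i\log q_i\le1$, so $q_i^{2\gamma_i}\le1+4\gamma_i\log(1+|u_i|^{-1})$. Hence $\int Q^2d\mu_I\le C^k$ by (1), and we conclude by Cauchy–Schwarz. ∎

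The next lemma is our substitute for Brunn's theorem. For $k=1$ it concerns the zero-bias transform of a Rademacher sum.

**Lemma 2.3.** *Let $W$ be a matrix with columns $w_1,\dots,w_N\in\mathbb R^k$, and put $\zeta_J=\sum_{j\in J}U_jw_j+\sum_{i\notin J}\varepsilon_iw_i$. For every smooth $\phi\ge0$, the function*
$$r\mapsto r^{-k}\sum_{|J|=k}(\det W_J)^2\,\mathbb E\phi(\zeta_J/r)$$
*is non-increasing on $(0,\infty)$.*

*Proof.* For $|I|=k-1$ define $\nu_I\in\mathbb R^k$ by $\nu_I\cdot z=\det(W_I,z)$. Then $\nu_I\cdot\zeta_I=\sum_{j\notin I}\varepsilon_j\,\nu_I\cdot w_j$. For smooth $F$ and $j\notin I$, the fundamental theorem of calculus gives
$$\mathbb E\,\varepsilon_jF(\zeta_I)=\mathbb E\,w_j\cdot\nabla F(\zeta_{I\cup\{j\}}).$$
Hence, for any smooth vector field $\Phi$,
$$\begin{aligned}\sum_{|I|=k-1}\mathbb E\,(\nu_I\cdot\zeta_I)(\nu_I\cdot\Phi(\zeta_I))&=\sum_{|J|=k}\sum_{j\in J}(\nu_{J\setminus j}\cdot w_j)\,\mathbb E\,\nu_{J\setminus j}\cdot D\Phi(\zeta_J)w_j\\&=\sum_{|J|=k}(\det W_J)^2\,\mathbb E\operatorname{div}\Phi(\zeta_J).\end{aligned}$$
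For the last equality, note that $\nu_{J\setminus j}\cdot w_j=\pm\det W_J$. When this is non-zero, the vectors $\nu_{J\setminus j}/(\nu_{J\setminus j}\cdot w_j)$ form the basis dual to $(w_j)_{j\in J}$.

Take $\Phi(z)=\phi(z/r)z$. The left side is then non-negative, while $\operatorname{div}\Phi(z)=-r^{k+1}\frac{d}{dr}\big[r^{-k}\phi(z/r)\big]$. ∎

*Proof of Theorem 1.4.* The upper bound follows from Lemma 2.2 with $h=1_K$ and from (1).

For the lower bound, define for $|J|=k$
$$\tau_J(x)=\int_{\{t_j\ge|x_j|,\ j\in J\}}1_K(t,x_{J^c})\prod_{j\in J}t_j\,dt,\qquad\Psi(z)=\sum_{|J|=k}\frac{(\det V_J)^2}{|K|}\int_{\{Vx=z\}}\tau_J.$$
The function $\tau_J$ is unconditional, non-increasing in each $|x_i|$, and zero outside $K$. Since $K$ is compact, $\tau_J$ and $\Psi$ are bounded, and they are upper semicontinuous by Fatou's lemma.

Let $\xi^J$ be obtained from $\xi$ by multiplying $\xi_j$ by $U_j$ for $j\in J$. By Fubini's theorem, $\int F\tau_J\,d\mu=\mathbb E\big[F(\xi^J)\prod_{j\in J}\xi_j^2\big]$ for every Borel $F\ge0$. Apply Lemma 2.3 with $w_i=\xi_iv_i$ and average over $\xi$. We find that $\int\phi(z)\Psi(rz)\,dz$ is non-increasing in $r$. Letting $r\to0$ gives, for compactly supported $\phi$,
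$$\Psi(0)\int\phi\ \ge\ \sum_{|J|=k}(\det V_J)^2\,\mathbb E\Big[\phi(V\xi^J)\prod_{j\in J}\xi_j^2\Big].$$

Choose $1_{\{|z|\le2\sqrt k\}}\le\phi\le1_{\{|z|\le3\sqrt k\}}$, so that $\int\phi\le C^k$. We have $\mathbb E|V\xi^J|^2\le k$, and $\mathbb E|\log\xi_j^2|\le C$ by Lemma 2.1. By Markov's inequality, with probability at least $\frac12$ both $|V\xi^J|\le2\sqrt k$ and $\prod_J\xi_j^2\ge c^k$. Thus $\Psi(0)\ge c^k$, and some $J$ satisfies
$$\int_E\tau_J\ge c^k|K|.\tag{4}$$

For $|I|\le k$ and $t\in\mathbb R_+^J$, Lemma 2.1 gives
$$\mu_I\{x;\ |x_j|\le t_j\ (j\in J),\ (t,x_{J^c})\in K\}=f_{I\cup J}(t,0_{I\setminus J})\prod_{j\in J\setminus I}2t_j\le C^k\prod_{j\in J}(1+t_j)e^{-ct_j^p}.$$
Minkowski's integral inequality, applied to the definition of $\tau_J$, yields $\|\tau_J\|_{L^4(\mu_I)}\le C^k$. Lemma 2.2 with $h=\tau_J^2$ then gives $\int_E\tau_J^2\le C^k|K|$. By (4) and Cauchy–Schwarz, $|K\cap E|\ge c^k|K|$. ∎

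## 3. Sections of Small Codimension

In this section we show that, up to a small error, the fluctuations of $|X|^2$ come from exceptionally large coordinates. Both Theorem 1.1 and Theorem 1.2 will use this.

Assume that $1\le k\le n^{p/2}$, and put $N=n+k$. After a diagonal map, which does not change the linear class of the section, $K$ is isotropic. Let $Z\in\mathbb R^N$ be uniform in $K\cap E$.

Put $\ell=C_0\log N$ and $\omega=\ell^\kappa$, where $C_0$ is a large constant. We split $x\in\mathbb R^N$ as
$$x=\bar x+\hat x,\qquad\bar x_i=\operatorname{sgn}(x_i)\min\{|x_i|,\omega\}.$$

**Lemma 3.1.** *There is $c_0>0$ such that $\mathbb E\exp(c_0\|\hat\xi\|_p^p)\le e$ and $\mathbb E\exp(c_0\|\hat Z\|_p^p)\le C^k$. In particular, $\mathbb E\|\hat Z\|_1^2\le Ck^{2\kappa}$.*

*Proof.* Let $c_0=\min\{c/8,1/4\}$, with $c$ from Lemma 2.1, and set
$$h(x)=1_K(x)\exp\Big(2c_0\sum(|x_i|^p-\ell/2)_+\Big).$$
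This function satisfies the hypothesis of Lemma 2.2, and it dominates $\exp(c_0\|\hat x\|_p^p)$ on $K$. If $C_0$ is large, then $\psi(t)=e^{4c_0(|t|^p-\ell/2)_+}-1$ has $\int\psi\rho\le1/N$. By (1), $\int h^2d\mu_I\le eC^{|I|}$.

The first claim is the case $I=\emptyset$. The second follows from Lemma 2.2 and the lower bound in Theorem 1.4. It gives $\mathbb P(\|\hat Z\|_p^p>Ck+t)\le e^{-c_0t}$, which implies the last claim because $\|\cdot\|_1\le\|\cdot\|_p$. ∎

**Lemma 3.2.** *For every matrix $M$ with $N$ columns and $\|M\|_{op}\le1$,*
$$\mathbb P\Big(\big||M\bar Z|-\|M\|_{HS}\big|>Cn^{1/4}\Big)\le N^{-3}.$$

*Proof.* We first treat $\xi$. Put $a=\big(\sum|Me_i|^2\bar\xi_i^2\big)^{1/2}$, which is a function of $Y$. Given $Y$, the variable $|M\bar\xi|$ is a convex $\omega$-Lipschitz function of independent signs, with second moment $a^2$. Talagrand's concentration inequality [T] gives
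$$\mathbb P\big(\big||M\bar\xi|-a\big|>t\big)\le Ce^{-ct^2/\omega^2}.$$

To see that $a$ is concentrated we use Maurey's argument [M]. Let $D(y,y')^2=\sum\big(\frac{y_i-y_i'}{y_i+y_i'}\big)^2$. The density $\pi$ of $Y$ satisfies
$$\pi\Big(\frac{y+y'}2\Big)^2\ge\pi(y)\pi(y')\prod\Big(\frac{(y_i+y_i')^2}{4y_iy_i'}\Big)^\alpha\ge\pi(y)\pi(y')e^{\alpha D(y,y')^2}.$$
By the Prékopa–Leindler inequality, $\mathbb P(Y\in A)\,\mathbb P(Y\in A')\le\exp(-\alpha\inf_{A\times A'}D^2)$ for Borel sets $A,A'\subseteq(0,\infty)^N$. For $s\ge s'>0$,
$$\min\{s,\ell\}^\kappa-\min\{s',\ell\}^\kappa\le\kappa\omega(1-s'/s),$$
so $|a(y)-a(y')|\le2\kappa\omega D(y,y')$. Thus $a$ has Gaussian tails at scale $C\omega$ about its median, and hence about $(\mathbb Ea^2)^{1/2}$. For large $C_0$, Lemma 2.1 gives $0\le\|M\|_{HS}^2-\mathbb Ea^2\le1$. Therefore
$$\mathbb P\Big(\big||M\bar\xi|-\|M\|_{HS}\big|>t\Big)\le Ce^{-ct^2/\omega^2}.\tag{5}$$

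We now pass to the section. Since $K$ is isotropic and solid, it contains every $e_i$, and hence also $N^{-\kappa}[-1,1]^N$. For a Borel set $A\subseteq K\cap E$, $p$-convexity shows that
$$A^+=(1-1/N)^\kappa A+N^{-2\kappa}(B_2^N\cap E^\perp)$$
lies in $K$. Since $|A^+|\ge N^{-Ck}|A|$, Theorem 1.4 gives $\mathbb P(Z\in A)\le N^{Ck}\mu(A^+)$. Moving from $x\in A$ to a corresponding point of $A^+$ changes $\bar x$ by at most $\kappa\omega/\sqrt N+1$ in Euclidean norm.

It remains to apply (5) with $t=C\omega\sqrt{k\log N}$. This is at most $C'n^{1/4}$, because $k\le n^{p/2}$ and $p<1$. ∎

The section is usually not isotropic. The next proposition accounts for its normalization.

**Proposition 3.3.** *Let $B=\mathbb E\hat Z\hat Z^{\mathsf T}$ and $T=(\mathrm{Id}+B)^{-1/2}$. If $X\in\mathbb R^n$ is an isotropic linear image of $Z$, then*
$$\mathbb E\Big||X|^2-\operatorname{tr}T^2-|T\hat Z|^2\Big|\le Cn^{3/4}.$$

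*Proof.* Let $\|M\|_{op}\le1$. Since $|\bar Z|^2\le N\omega^2$, Lemma 3.2 applied to $M$ and to each row of $M^{\mathsf T}M$ gives
$$\mathbb E\big||M\bar Z|^2-\|M\|_{HS}^2\big|\le Cn^{3/4},\qquad\mathbb E\|M^{\mathsf T}M\bar Z\|_\infty^2\le Cn^{1/2}.$$
By Lemma 3.1, $\mathbb E\|\hat Z\|_1^2\le Cn$, so $\mathbb E|M\bar Z\cdot M\hat Z|\le Cn^{3/4}$. Consequently,
$$\mathbb E\Big||MZ|^2-\|M\|_{HS}^2-|M\hat Z|^2\Big|\le Cn^{3/4}.\tag{6}$$

Take $M=PT$, with $P$ an orthogonal projection. We have
$$\|PT\|_{HS}^2+\mathbb E|PT\hat Z|^2=\operatorname{tr}\big(PT(\mathrm{Id}+B)T\big)=\operatorname{tr}P,$$
and so $\big|\mathbb E|PTZ|^2-\operatorname{tr}P\big|\le Cn^{3/4}$.

Let $A$ be the covariance of $TZ$, as an operator on $TE$, with eigenvalues $\lambda_1,\dots,\lambda_n$. Using the spectral projections for $\lambda_i\ge1$ and for $\lambda_i<1$, we get $\sum|\lambda_i-1|\le Cn^{3/4}$. Up to an isometry, $X=A^{-1/2}TZ$. Hence
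$$\mathbb E\big||TZ|^2-|X|^2\big|=\mathbb E|(A-\mathrm{Id})X\cdot X|\le\sum|\lambda_i-1|\le Cn^{3/4}.$$
Combine this with (6) for $M=T$. ∎

*Proof of Theorem 1.1.* The left side is at most $2$, so we may assume that $k\le n^{p/2}$. Since $\mathbb E|X|^2=n$, Proposition 3.3 and Lemma 3.1 give
$$\mathbb E\big||X|^2-n\big|\le2\,\mathbb E\big||X|^2-\operatorname{tr}T^2\big|\le2\,\mathbb E|\hat Z|^2+Cn^{3/4}\le C(k^{2\kappa}+n^{3/4}).\qquad∎$$

## 4. The Critical Case

In this section we prove Theorem 1.2. We tie a large $\ell_p$ ball to $k$ planar $\ell_p$ balls by $k$ linear equations. A coordinate of size $R$ in the large ball costs a factor $e^{-CR^p}$ in volume. It also moves a chord of each planar ball off the centre, which gains a factor $e^{ck}$. We tune the equations so that large coordinates occur with probability one half.

We begin with the chords. Put $s_0=2^{1-\kappa}$.

**Lemma 4.1.** *The function $g(s)=s_0^{-1}\big|\{y\in\mathbb R;\ |y|^p+|s_0s-y|^p\le1\}\big|$ is even, continuous, and strictly increasing on $[0,1]$. Moreover, $g(0)=1$ and $g(s)\le1+|s|$ for all $s$.*

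*Proof.* Evenness is clear. Continuity follows from dominated convergence, since equality holds in the defining condition for only finitely many $y$.

Let $v=s_0s\ge0$. The set is empty if $v>1$. Otherwise it lies in $[-t,v+t]$, where $t\ge0$ solves $t^p+(v+t)^p=1$. Since $2t\le s_0$, we get $g(s)\le1+s$.

If $v\le s_0$, then $y^p+(v-y)^p\le2^{1-p}v^p\le1$ on $[0,v]$, so the set is the whole interval. Writing $t^p=\frac12-u$, we obtain
$$s_0s=(\tfrac12+u)^\kappa-(\tfrac12-u)^\kappa,\qquad s_0g(s)=(\tfrac12+u)^\kappa+(\tfrac12-u)^\kappa.$$
Both expressions are strictly increasing in $u\in[0,\frac12]$, because $\kappa>1$. ∎

Let $k=\lfloor\beta n^{p/2}\rfloor$. We shall choose a large $M_0\ge1$ and then a small $\eta\in(0,\frac12)$, both depending only on $p$. Until $\eta$ is fixed, constants do not depend on it. Throughout, $n$ is large in terms of $p$, $\beta$ and $\eta$.

Define $R$, and a power of two $m$, by
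$$k=M_0R^p,\qquad\tfrac12\eta^2R^2<m\le\eta^2R^2.$$
Then $m$ is proportional to $n$, $m\le n/4$, and $\omega k=o(\sqrt m)$.

Let $H$ consist of $k$ distinct rows of the $m\times m$ Walsh matrix. Its rows are characters of the group $\mathbb Z_2^{\log_2m}$, so they are orthogonal sign vectors. Its first column consists of ones.

Let $r_jB_p^j$ be the isotropic dilate of $B_p^j$, and set
$$K=r_mB_p^m\times(r_2B_p^2)^k\times[-\sqrt3,\sqrt3]^{\,n-m-k}.$$
This is an isotropic member of $\mathcal U_p^{n+k}$. Denote the first block of coordinates by $x$ and the planar blocks by $(y_j,z_j)$. For $\lambda\in[0,1]$, consider the $n$-dimensional subspace
$$E_\lambda=\Big\{y_j+z_j=r_2s_0\,\frac{\lambda(Hx)_j}{2R},\quad j=1,\dots,k\Big\}.$$
Under the uniform measure on $K\cap E_\lambda$, the block $x$ has density on $r_mB_p^m$ proportional to
$$w_\lambda(x)=\prod_{j=1}^kg\Big(\frac{\lambda(Hx)_j}{2R}\Big).$$
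In the next two lemmas, $x$ is uniform in $r_mB_p^m$.

**Lemma 4.2.** *For a suitable $M_0$ and all small $\eta$, we have $\mathbb Ew_\lambda\ge e^{-C\eta k}$ for every $\lambda\in[0,1]$, and $\mathbb Ew_1\ge e^{ck}$.*

*Proof.* The density of $x_1$ is proportional to $(1-|t|^p/r_m^p)_+^{\kappa(m-1)}$. Since its variance is one, $cm\le r_m^p\le Cm$ and its value at $0$ is at least $c$. As $R^p=o(m)$,
$$\mathbb P(|x_1|\le R)\ge\tfrac12,\qquad\mathbb P(R\le x_1\le\tfrac32R)\ge e^{-CR^p}.$$

Given $x_1$, the other coordinates are uniform in $r'B_p^{m-1}$ for some $r'\le r_m$. By [BGMN], they have the law of
$$\frac{r'\,\Gamma}{(\|\Gamma\|_p^p+\mathcal E)^\kappa},$$
where the $\Gamma_i$ have density proportional to $e^{-|t|^p}$, $\mathcal E$ is standard exponential, and all are independent. The factor multiplying $\Gamma$ is at most $C$, outside an event of probability $e^{-cm}$.

Since $e^{-s^{p/2}}$ is completely monotone, we may write $\Gamma_i=\varsigma_iG_i$, with independent standard Gaussians $G_i$ and independent scales $\varsigma_i$. With probability at least $\frac12$, $\sum\varsigma_i^2\le Cm$. Šidák's inequality [S] says that a centred Gaussian measure gives an intersection of symmetric slabs at least the product of their measures. Applying it conditionally on the scales, together with Chebyshev's inequality, we get
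$$\mathbb P\Big(\max_j|(Hx)_j-x_1|\le\tfrac R2\ \Big|\ x_1\Big)\ge\tfrac12\Big(1-\frac{Cm}{R^2}\Big)^k-e^{-cm}\ge e^{-C\eta k}.$$

On this event, Lemma 4.1 gives $w_\lambda\ge1$ if $|x_1|\le R$, and $w_1\ge g(\frac14)^k$ if $R\le x_1\le\frac32R$. This proves the first claim, and also
$$\mathbb Ew_1\ge\exp\Big(k\big(\log g(\tfrac14)-C/M_0-C\eta\big)\Big),$$
with $C$ independent of $M_0$. As $g(\frac14)>1$, the second claim follows. ∎

We fix this $M_0$. The next lemma rules out intermediate sizes of $\hat x$.

**Lemma 4.3.** *There is $b>0$, depending only on $p$, such that for $0\le a\le b$ and $\lambda\in[0,1]$,*
$$\mathbb E\big[w_\lambda\,1_{\{aR\le\|\hat x\|_1\le bR\}}\big]\le\exp(C\eta k-ca^pk).$$

*Proof.* By Lemma 4.1,
$$w_\lambda^2\le e^{\|H\bar x\|_1/R}\,e^{k\|\hat x\|_1/R}.\tag{7}$$

For $s\in\{\pm1\}^k$, let $u=H^{\mathsf T}s/\sqrt m$. Then $|u|^2=k$ and $\omega\|u\|_\infty\le\omega k/\sqrt m\le1$. By unconditionality and (1),
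$$\mathbb Ee^{u\cdot\bar x}=\mathbb E\prod\cosh(u_i\bar x_i)\le\mathbb E\prod(1+u_i^2x_i^2)\le e^{Ck}.$$
Summing over $s$ gives $\mathbb Ee^{\|H\bar x\|_1/\sqrt m}\le e^{Ck}$. Since $1/R\le\eta/\sqrt m$, Jensen's inequality yields $\mathbb Ee^{\|H\bar x\|_1/R}\le e^{C\eta k}$.

Define $b$ by $M_0b^{1-p}=c_0/2$. On the event in the statement,
$$\frac{k\|\hat x\|_1}R=M_0\|\hat x\|_1^p\Big(\frac{\|\hat x\|_1}R\Big)^{1-p}\le\frac{c_0}2\|\hat x\|_1^p\le c_0\|\hat x\|_p^p-\frac{c_0}2a^pR^p.$$
By Lemma 3.1, the integral of the second factor in (7) over this event is at most $e^{1-ca^pk}$. Cauchy–Schwarz completes the proof. ∎

**Proposition 4.4.** *For small $\eta$ and large $n$, there is $\lambda\in[0,1]$ such that the uniform vector $Z$ in $K\cap E_\lambda$ satisfies*
$$\mathbb P(\|\hat Z\|_1>bR)=\tfrac12,\qquad\mathbb P(\|\hat Z\|_1<C_1\eta^\kappa R)=\tfrac12-o(1).$$

*Proof.* All coordinates outside the first block are bounded by a constant, so $\hat Z$ is supported on the first block. The probability $\mathbb P(\|\hat Z\|_1>bR)$ is continuous in $\lambda$, because $g$ is continuous and $\mathbb Ew_\lambda>0$.

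At $\lambda=0$ it is $o(1)$, by Lemma 3.1 and $w_0\equiv1$. At $\lambda=1$ it is at least $1-e^{C\eta k-ck}=1-o(1)$, by Lemma 4.2 and Lemma 4.3 with $a=0$. Hence it equals $\frac12$ for some $\lambda$.

Take $a=C_1\eta^\kappa$ with $C_1$ large, and let $\eta$ be so small that $a\le b$. The same two lemmas give
$$\mathbb P(aR\le\|\hat Z\|_1\le bR)\le\exp(C\eta k-cC_1^p\eta k)\le e^{-\eta k}.\qquad∎$$

*Proof of Theorem 1.2.* Take $Z$ from Proposition 4.4, and let $X$, $B$, $T$ be as in Proposition 3.3. Then $X\in\mathcal S_p(n,k)$.

We first show that the two events of Proposition 4.4 remain separated in isotropic position. Translations of $\mathbb Z_2^{\log_2m}$ permute the coordinates of $x$ transitively. They change only the signs of the $(Hx)_j$, so they preserve $w_\lambda$. By Lemma 3.1, for $i\le m$,
$$\mathbb E\,|\hat Z_i|\,\|\hat Z\|_1=\frac1m\mathbb E\|\hat Z\|_1^2\le\frac{CR^2}m.$$
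Since $(\theta\cdot\hat Z)^2\le\|\hat Z\|_1\sum\theta_i^2|\hat Z_i|$, it follows that $\|B\|_{op}\le CR^2/m$.

By Lemma 3.1 again, $\|\hat Z\|_p^p\le CR^p$ with probability $1-o(1)$. If also $\|\hat Z\|_1>bR$, then $\|\hat Z\|_1\le\|\hat Z\|_p^p\|\hat Z\|_\infty^{1-p}$ gives $|\hat Z|\ge cR$. So, with probability at least $\frac12-o(1)$,
$$|T\hat Z|^2\ge\frac{c^2R^2}{1+CR^2/m}\ge4c_1m,$$
where $c_1>0$ does not depend on $\eta$. On the other event of Proposition 4.4,
$$|T\hat Z|^2\le C_1^2\eta^{2\kappa}R^2\le2C_1^2\eta^{2\kappa-2}m.$$
Since $\kappa>1$, we can now fix $\eta$ so small that this is at most $c_1m$.

Put $\Delta=c_1m/n\ge c\beta^{2/p}$ and $t_0=\frac1n\operatorname{tr}T^2+2\Delta$. Proposition 3.3 and Markov's inequality give, for large $n$,
$$\mathbb P\Big(\frac{|X|^2}n\le t_0\Big)\ge\frac13,\qquad\mathbb P\Big(\frac{|X|^2}n\ge t_0+\Delta\Big)\ge\frac13.\tag{8}$$
This proves the first inequality of the theorem. Since $\mathbb E|X|^2=n$, it also shows that $t_0+\Delta\le3$.

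We turn to the marginals. Let $\chi=e^{-|X|^2/(2n)}$. Then $\mathbb E\chi\ge e^{-1/2}$, and $\operatorname{Var}\chi\ge c\Delta^2$ by (8). Hence
$$\mathbb E\chi^4-(\mathbb E\chi)^4\ge(\mathbb E\chi^2)^2-(\mathbb E\chi)^4\ge c\Delta^2.$$

The characteristic function of $\theta\cdot X$ at $t>0$ is $\varphi_t(\theta)=\mathbb E\cos(t\,\theta\cdot X)$, which is $t$-Lipschitz in $\theta\in\mathbb R^n$. Its average under the centred Gaussian law with covariance $\mathrm{Id}/n$ equals $\mathbb E\chi^{t^2}$. Its spherical average therefore equals $\mathbb E\chi^{t^2}+O(t/\sqrt n)$.

By Lévy's concentration inequality, $\varphi_1$ and $\varphi_2$ are within any fixed $\epsilon>0$ of their spherical averages, outside a set of measure $Ce^{-c\epsilon^2n}$. By Milman's net argument [MS], the same holds on the entire unit sphere of some subspace of dimension at least $c(\epsilon)n$. Taking $\epsilon$ to be a small multiple of $\beta^{4/p}$, we obtain for all these directions
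$$|\varphi_2(\theta)|-|\varphi_1(\theta)|^4\ge c\beta^{4/p}.\tag{9}$$

For every Gaussian law, the corresponding difference is zero. Suppose that $\theta\cdot X$ is at Kolmogorov distance $d_0$ from such a law. Integrate by parts on $[-s,s]$, where $s\ge1$, and apply Chebyshev's inequality to $\theta\cdot X$ outside this interval. The two characteristic functions then differ by at most $C(sd_0+s^{-2})$ at $t=1,2$. Optimizing in $s$ and using (9) gives $Cd_0^{2/3}\ge c\beta^{4/p}$. Thus $d_0\ge c\beta^{6/p}$, which completes the proof. ∎
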